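# Differential versus Incremental Lyapunov–Razumikhin Functions: Equivalence under Uniform Smoothness and a Smooth Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** One expects the geodesic distance of a differential Lyapunov–Razumikhin function to be an incremental Lyapunov–Razumikhin function. Path integration does not prove this, because short curves between two histories cannot always be chosen continuously in the delay variable. We ask whether a time-delay system can detect this obstruction. We consider continuously differentiable Lipschitz systems on a convex invariant set with nonempty interior. If the derivative with respect to the history is uniformly continuous, then continuous functions of the two types exist simultaneously, and they can be taken to be a Lipschitz Finsler metric and its geodesic distance. Uniform continuity cannot be dropped: we construct a planar, time-periodic, $C^\infty$ system that has a Riemannian differential function but no continuous incremental one. For a time-independent Lipschitz Finsler metric on a closed set, the passage to the geodesic distance is valid without uniform continuity.

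## I. Introduction

For ordinary differential equations, a flow that shortens tangent vectors also shortens curves, and hence reduces geodesic distances [3], [4]. This is how a contraction metric produces an incremental Lyapunov function in the sense of [5].

In the Razumikhin method this step meets a topological difficulty. The incremental Razumikhin premise says that two histories $\phi,\psi$ can be joined by a short curve at each past instant $\theta$. To apply the differential condition, these curves must form a path of continuous histories, so they must depend continuously on $\theta$. If $\psi$ circles a region where the metric is large, short curves pass first on one side of that region and then on the other, and a continuous choice may not exist. Can the right-hand side of a time-delay system detect this? We show that the answer depends on its smoothness.

#### Literature Review

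The equivalence of incremental and differential Lyapunov functions for exponential stability of delay-free systems is due to Kawano and Besselink [2]. Watanabe and Kawano [1] extend it to Lyapunov–Krasovskii functionals. There, distances are defined by paths of histories from the outset, so the selection problem does not arise. They also define differential Lyapunov–Razumikhin functions for general functional differential equations, prove them sufficient for incremental exponential stability, and leave their relation to incremental functions open.

Incremental Razumikhin functions appear in [6], and differential ones for cooperative systems in [7]. Necessary and sufficient conditions for the Razumikhin method at an equilibrium are given in [8] for a class of systems. To our knowledge, neither implication between the two types has been established for general time-delay systems, and the obstruction above has not been considered.

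Our tools come from the theory of smooth functions on Banach spaces. We use a lemma that is essentially due to Hájek [10], following Wells [11], the argument behind the absence of smooth bump functions on $C[0,1]$ [12], and Kuiper's smooth norm on $c_0$ [13].

#### Contribution

We consider continuously differentiable Lipschitz systems on a convex invariant set with nonempty interior, and prove the following.

- If the derivative with respect to the history is uniformly continuous, a continuous differential Lyapunov–Razumikhin function exists if and only if a continuous incremental one does. This settles the problem left in [1] for the bounded $C^2$ systems studied there, whenever the invariant set has nonempty interior.
- If a Lipschitz Finsler metric is a differential Lyapunov–Razumikhin function, its geodesic distance is an incremental one. This holds under the same uniform continuity, and also without it if the metric is time-independent and the set is closed.
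- Without these additional hypotheses both statements fail, even for a planar, time-periodic, $C^\infty$ system.

#### Organization

Section II fixes the setting. Section III states the positive results, Section IV gives the counterexample, and Section V concludes. The longer proofs are collected in the Appendix.

#### Notation

The Euclidean norm is $|\cdot|$. Supremum norms and operator norms are written $\|\cdot\|$. For $r>0$, put $X=C([-r,0],\mathbb R^n)$ and $X_\Omega=C([-r,0],\Omega)$. We write $x_t(\theta)=x(t+\theta)$ and identify vectors with constant histories. The upper right Dini derivative along solutions is $D^+$.

A *disjoint sequence* is a bounded sequence of continuous functions $e_k$ with pairwise disjoint supports. Every bounded linear functional $T$ satisfies $\sum_k|Te_k|\le\|T\|\sup_k\|e_k\|$, so $Te_k\to0$.

## II. Preliminaries

### A. Systems and Variational Systems

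Let $\Omega\subset\mathbb R^n$ be convex with nonempty interior $O$. Consider
$$\dot x(t)=f(t,x_t),\tag{1}$$
and let $\chi(t,\phi)$ be the solution with $x_t=\phi$.

**Standing Assumption II.1.** The map $f$ is continuously Fréchet differentiable on $\mathbb R\times X_{\Omega'}$ for some open $\Omega'\supset\Omega$. There is $L>0$ with $|\partial_tf|\le L$ and $\|D_\phi f\|\le L$ on $\mathbb R\times X_\Omega$. Solutions starting in $X_\Omega$ exist for all future times and stay in $\Omega$. ◁

The following condition is assumed only where stated.

**(UC)** There is a nondecreasing $\omega$ with $\omega(0^+)=0$ such that, on $\mathbb R\times X_\Omega$,
$$\|D_\phi f(t,\phi)-D_\phi f(s,\psi)\|\le\omega(|t-s|+\|\phi-\psi\|).$$

In [1], $f$ has bounded derivatives up to order two, so (UC) holds.

The variational system is
$$\dot v(t)=D_\phi f(t,x_t)v_t.\tag{2}$$
Solutions of (1) are continuously differentiable in $\phi$, and $D_\phi\chi(t,\phi)\xi$ solves (2) with $v_t=\xi$ [9, Theorem 2.4.1]. Put
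$$\Phi_h(t,\phi)=\chi(t,\phi)(t+h)-\phi(0),\qquad T_h(t,\phi)=D_\phi\Phi_h(t,\phi),$$
so that $v(t+h)=\xi(0)+T_h(t,\phi)\xi$.

**Lemma II.2.** *Let $0\le h\le1/(4L)$, $\phi,\psi\in X_\Omega$, and $\delta=|t-s|+\|\phi-\psi\|$. Then*
$$|\Phi_h(t,\phi)-\Phi_h(s,\psi)|\le2Lh\delta,\qquad\|T_h(t,\phi)\|\le2Lh.\tag{3}$$
*Under (UC), also*
$$\|T_h(t,\phi)-T_h(s,\psi)\|\le4h\,\omega(2\delta).\tag{4}$$

*Proof.* For $0\le u\le h$, Gronwall's inequality gives
$$|t-s|+\|\chi_{t+u}(t,\phi)-\chi_{s+u}(s,\psi)\|\le2\delta,\qquad\|v_{t+u}\|\le2\|\xi\|.$$
Integrating (1) and (2) yields (3). The difference $e$ of the two variational solutions with data $\xi$ starts from zero and satisfies $|\dot e(u)|\le L\|e_u\|+2\omega(2\delta)\|\xi\|$. Gronwall's inequality then gives (4). ∎

### B. Lyapunov–Razumikhin Functions

We use the definitions of [1], with the premise imposed on the whole history as usual. We abbreviate Lyapunov–Razumikhin to LR.

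**Definition II.3.** A function $V:\mathbb R\times\Omega\times\mathbb R^n\to\mathbb R$ is a *differential LR function* if there are $k_1,k_2,k_3>0$, $p\ge1$, and $\rho>1$ such that
$$k_1|v|^p\le V(t,x,v)\le k_2|v|^p$$
and, along (1)–(2), for all $t$ and $(\phi,\xi)\in X_\Omega\times X$,
$$\sup_{\theta\in[-r,0]}V(t+\theta,\phi(\theta),\xi(\theta))\le\rho V(t,\phi(0),\xi(0))\ \Longrightarrow\ D^+V\le-k_3|\xi(0)|^p.$$
An *incremental LR function* $V(t,x,x')$ on $\mathbb R\times\Omega\times\Omega$ is defined in the same way along pairs of solutions of (1) with data $\phi,\psi\in X_\Omega$. Here $|x-x'|$ replaces $|v|$, and $|\phi(0)-\psi(0)|$ replaces $|\xi(0)|$. ◁

No convexity, homogeneity, or triangle inequality is required.

We will work with an integrated form of the condition. For $q>1$ and $\lambda>0$, a function $W(t,x,v)$ has *property $R(q,\lambda)$* if there is $h_0\in(0,1/(4L)]$ such that, for all initial data and all $c>0$, the premise
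$$\sup_\theta W(t+\theta,\phi(\theta),\xi(\theta))\le qc,\qquad W(t,\phi(0),\xi(0))\le c\tag{5}$$
implies
$$W(t+h,x(t+h),v(t+h))\le e^{-\lambda h}c,\qquad0\le h\le h_0.\tag{6}$$
The same definition applies to functions $W(t,x,x')$ along pairs of solutions.

**Lemma II.4.** *If $V$ is a continuous LR function of either type, then $V^{1/p}$ has property $R(q,\lambda)$ for some $q,\lambda$. Conversely, a function with property $R(q,\lambda)$ that satisfies the two-sided bound of Definition II.3 with $p=1$ is an LR function.*

*Proof.* Take $q^2=\rho^{1/p}$, $\lambda=k_3/(2pk_2)$, and $h_0$ with $e^{\lambda h_0}\le q$. Let $m$ be the value of $V^{1/p}$ along a solution satisfying (5). Suppose (6) fails, and let $h$ be the infimum of the times of failure. Then $m(t+h)=e^{-\lambda h}c$, and $m\le qc\le q^2m(t+h)$ on $[t+h-r,t+h]$. Hence $D^+m(t+h)\le-2\lambda m(t+h)$, contradicting the choice of $h$.

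For the converse, take $\rho=q$, let $c$ decrease to the present value of $W$, and differentiate (6) at $h=0$. ∎

## III. Differential and Incremental Razumikhin Analysis

### A. Geodesic Distances

**Definition III.1.** A *Lipschitz Finsler metric* is a family of norms $N(t,x,\cdot)$, indexed by $(t,x)\in\mathbb R\times\Omega$, such that for some $a,b,\ell>0$,
$$a|v|\le N(t,x,v)\le b|v|,\qquad N(s,y,v)\le e^{\ell(|t-s|+|x-y|)}N(t,x,v).$$
Its *geodesic distance* is
$$d_t(x,x')=\inf_\gamma\int_0^1N(t,\gamma(s),\gamma'(s))\,ds,$$
where $\gamma$ ranges over the $C^1$ curves in $\Omega$ from $x$ to $x'$. ◁

Each $d_t$ is a distance satisfying $a|x-x'|\le d_t(x,x')\le b|x-x'|$ and $d_s\le e^{\ell|t-s|}d_t$. In particular, $d$ is jointly continuous.

**Theorem III.2.** *Let a Lipschitz Finsler metric $N$ be a differential LR function. Suppose that*

*(a) condition (UC) holds, or*

*(b) $N$ is independent of $t$ and $\Omega$ is closed.*

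*Then the geodesic distance $d$ is an incremental LR function. Moreover, if $N$ has property $R(q,\lambda)$, then $d$ has it with the same constants.*

*Proof.* See Appendix A. ∎

In both cases we modify the histories on short intervals until a continuous selection of short curves exists. The modifications need not be small in the supremum norm. Smoothness of $f$ allows us to choose them so that the solutions hardly change.

### B. Equivalence of Existence

**Theorem III.3.** *Under (UC), the following are equivalent.*

*(i) System (1) has a continuous differential LR function.*

*(ii) System (1) has a continuous incremental LR function.*

*(iii) Some Lipschitz Finsler metric is a differential LR function, and its geodesic distance is an incremental LR function.*

*If the function in (i) or (ii) is independent of time, the metric in (iii) can be chosen independent of time.*

*Proof.* See Appendix B. ∎

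Thus, under (UC), nothing is gained by allowing nonconvex or nonhomogeneous differential functions, or incremental functions that are not distances. Some assumption on the interior is needed: for $\dot x=\sin x$ and $\Omega=\{0\}$, statement (ii) holds and (i) fails.

## IV. Example: A Smooth System That Detects Winding

Identify $\mathbb R^2$ with $\mathbb C$, and regard $C([0,1],\mathbb C)$ as a real Banach space. We need a smooth functional that measures how far a curve winds around the origin and is defined even for curves through the origin.

**Lemma IV.1.** *There is a constant $C_0$ such that, for each $K\ge1$, some $C^\infty$ functional $G:C([0,1],\mathbb C)\to[-1,1]$ satisfies*
$$G\big(s\mapsto e^{i(\vartheta+\nu s)}\big)=\sin(\nu/K)\quad\text{for all }\vartheta,\nu\in\mathbb R,\tag{7}$$
$$|DG(y)\xi|\le\frac8K\|\xi\|+C_0\sup\{|\xi(s)|:|y(s)|\le1/2\},\tag{8}$$
*where an empty supremum is zero.*

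*Proof.* See Appendix C. ∎

Let $P=\max\{18,\,9+2\log K\}$. Choose smooth functions as follows.

- $g_1:\mathbb R\to[0,1]$ is $P$-periodic. Within $[0,P]$, it vanishes outside $[6,P-1]$ and equals $1$ on $[7,P-2]$.
- $g_2$ is the $P$-periodic extension of a fixed nonnegative function with support in $[0,1]$ and integral $1$.
- $g_3:\mathbb R\to[0,1]$ is fixed, has support in $[1/2,2]$, and satisfies $g_3(1)=1$.

Here "fixed" means independent of $K$. With $r=P$ and $\Omega=\{|z|\le1\}$, consider
$$\dot z(t)=\Big[-g_1(t)+i\pi g_2(t)\,g_3(|z(t)|^2)\,G\big(z(t-P+2+\cdot)\big)\Big]z(t).\tag{9}$$
The right-hand side is $C^\infty$, periodic in time, and globally Lipschitz in the history. Since $\frac d{dt}|z|^2=-2g_1|z|^2$, Standing Assumption II.1 holds.

**Theorem IV.2.** *For all sufficiently large $K$, system (9) has a $C^\infty$ differential LR function that is quadratic in $v$, but no continuous incremental LR function.*

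*More generally, there is no continuous $V$ satisfying $\alpha_1(|z-z'|)\le V(t,z,z')\le\alpha_2(|z-z'|)$ and*
$$\max_\theta V(t+\theta,\phi(\theta),\psi(\theta))\le\varrho\big(V(t,\phi(0),\psi(0))\big)\ \Longrightarrow\ D^+V\le0\tag{10}$$
*with $\alpha_1,\alpha_2,\varrho\in\mathcal K_\infty$ and $\varrho(s)>s$ for $s>0$.*

*Proof.* *(Existence of a differential function.)* Let $m_0:\mathbb C\to[0,1]$ be smooth and radial, equal to $1$ for $|z|\le1/2$ and to $0$ for $|z|^2\ge1/2$. Choose a smooth $m(t,z)\in[0,1]$, radial in $z$ and $P$-periodic in $t$, such that:

- on $[0,5]$, $m=m_0$;
- on $[5,6]$, $m$ is nonincreasing in $t$, going from $m_0$ to $0$;
- on $[6,P-1]$, $m=\int_0^tg_1\big/\int_0^Pg_1$;
- on $[P-1,P]$, $m$ is nonincreasing in $t$, going from $1$ to $m_0$.

Whenever $m$ depends on $z$, the modulus $|z(t)|$ is constant. Also $\int_0^Pg_1\ge P-9\ge2\log K$. Therefore $\dot m\log K\le g_1/2$ along solutions.

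Put $\lambda=\frac1{2P}\int_0^Pg_1\in[1/4,1/2]$. Let $\mu$ be the periodic function with $\dot\mu=g_1/2-\lambda$ and $\min\mu=0$. It decreases for at most nine time units per period, so $\mu\le9/2$. Define
$$V_D(t,z,v)=e^{2\mu(t)}\big(K^{2m(t,z)}|v|^2+K^2w^2\big),\qquad w=\operatorname{Re}(\bar zv).$$
This lies between $|v|^2$ and a constant multiple of $|v|^2$. The variational system gives
$$\dot w=-2g_1w,\qquad\tfrac12\tfrac d{dt}|v|^2\le-g_1|v|^2+|v|\Delta,$$
where
$$\Delta=\pi g_2\,\big|2g_3'\,wG+g_3\,DG\,v(t-P+2+\cdot)\big|.$$

If $\Delta\ne0$, then $t\in[0,1]$ modulo $P$ and $|z|^2\ge1/2$, so $m(t,z)=0$. In that case $G$ reads the state at times in $[2,4]$ modulo $P$, when $m=m_0$.

Let $\overline V$ be the maximum of $V_D$ over the current history. Then $|w|\le\overline V^{1/2}/K$ and $\|v_t\|\le\overline V^{1/2}$. At each time read by $G$ at which $|z|\le1/2$, we also have $|v|\le\overline V^{1/2}/K$. By (8), $\Delta\le C_1\overline V^{1/2}/K$, with $C_1$ independent of $K$. Consequently,
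$$\tfrac12\dot V_D\le\Big(\dot\mu-\frac{g_1}2\Big)V_D+e^{2\mu}|v|\Delta\le-\frac14V_D+\frac{e^9C_1}K\overline V.\tag{11}$$
For $K\ge16e^9C_1$, the premise $\overline V\le2V_D$ implies $\dot V_D\le-V_D/4\le-|v|^2/4$.

*(Nonexistence of an incremental function.)* Suppose that $V$ exists, and put
$$c_k=\max\{V(t,1,z):t\in kP+[1,5],\ |z|=1\}\ge\alpha_1(2).$$
Start two solutions at time $kP$. The first has the constant history $1$. The second has a continuous history on the unit circle that equals $e^{i\nu t}$ for $t\in(k-1)P+[2,4]$ and equals $1$ outside $(k-1)P+[1,5]$.

By (7), throughout $kP+[1,5]$ the two solutions equal $1$ and $e^{i\pi\sin(\nu/K)}$, respectively. The latter value covers the whole unit circle as $\nu$ varies.

Let $V(t)$ denote the value of $V$ along this pair. Then $V(t)\le c_{k-1}$ on the initial interval, and $V(kP)=0$. Consider the continuous function
$$\hat V(t)=\max\Big\{\varrho^{-1}(c_{k-1}),\ \max_{kP\le s\le t}V(s)\Big\}.$$
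If $V(t)<\hat V(t)$, then $\hat V$ is constant just after $t$. If $V(t)=\hat V(t)$, the premise of (10) holds. In both cases $D^+\hat V\le0$. Hence $V(t)\le\varrho^{-1}(c_{k-1})$ for all $t\ge kP$.

Maximizing over $\nu$ and $t$ gives $\varrho(c_k)\le c_{k-1}$. Thus $c_k$ decreases to a limit $c>0$ with $\varrho(c)\le c$, a contradiction. ∎

System (9) is nevertheless uniformly incrementally exponentially stable. This follows by applying Halanay's inequality to (11) and integrating along segments of initial histories.

The function $\sqrt{V_D}$ is a Lipschitz Finsler metric and, by Lemma II.4, a differential LR function. So Theorem III.2 fails if both (a) and (b) are dropped, and (UC) in Theorem III.3 cannot be replaced by $C^\infty$ smoothness.

## V. Conclusion

Under Standing Assumption II.1 and (UC), continuous differential and incremental LR functions certify exactly the same systems. Without (UC), a smooth system can respond to the winding of its history, and the differential method can succeed where every continuous incremental LR function fails. We have not determined whether a continuous incremental LR function always yields a continuous differential one in the absence of (UC).

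## Appendix

### A. Proof of Theorem III.2

We begin with two lemmas. The first is essentially a result of Hájek [10]. We include a proof for the domain needed here.

**Lemma A.1.** *Let $H$ be a real function whose Fréchet derivative is bounded and uniformly continuous on $X_\Omega$. If $(e_k)$ is a disjoint sequence and $\psi,\psi+e_k\in X_\Omega$, then $H(\psi+e_k)\to H(\psi)$.*

*Proof.* Suppose not. After passing to a subsequence and possibly changing the sign of $H$, there is $\varepsilon>0$ with $H(\psi+e_k)\ge H(\psi)+\varepsilon$ for all $k$.

Let $m\ge2$ and $l=1+m^{m+1}$. For $u\in[0,1]^l$, average over all permutations $\pi$:
$$g(u)=\frac1{l!}\sum_\pi H\Big(\psi+\sum_{k=1}^lu_{\pi(k)}e_k\Big).$$
The arguments lie in $X_\Omega$ by convexity and disjointness. The function $g$ is symmetric, and $g(1,0,\dots,0)\ge g(0)+\varepsilon$. Disjointness also gives
$$\sum_k|\partial_kg(u)|\le B,\qquad\sum_k|\partial_kg(u)-\partial_kg(u')|\le\bar\omega\big(\max_k|u_k-u'_k|\big),$$
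with $B$ and the modulus $\bar\omega$ independent of $m$. By symmetry, if $j$ coordinates of $u$ are equal, the partial derivative in each of them has modulus at most $B/j$.

Write $u=(u_1,y)$ and start from $y=0$. At step $j=1,\dots,m$, raise the first $m^{m+1-j}$ coordinates of $y$ from $(j-1)/m$ to $j/m$. These form at most a fraction $1/m$ of the coordinates at their level. So, for any fixed $u_1$, each step changes $g$ by at most $\varepsilon_m/m$, where
$$\varepsilon_m=B/m+\bar\omega(1/m).$$

The final vector $y^*$ has at least $m$ coordinates at each level $0,1/m,\dots,1$. Hence raising $u_1$ from $0$ to $1$ in $m$ equal steps changes $g(u_1,y^*)$ by at most $\varepsilon_m$ in total. Comparing $(0,0)$, $(0,y^*)$, $(1,y^*)$, and $(1,0)$ gives $\varepsilon\le3\varepsilon_m$. This is false for large $m$. ∎

The second lemma adapts the rough-norm argument of [12], using a Bishop–Phelps ordering.

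**Lemma A.2.** *Let $E\subset(-r,0)$ be a nondegenerate compact interval, and let $\mathcal C$ be the cone of nonnegative continuous functions on $[-r,0]$ that vanish outside $E$. Let $H:\mathcal C\to\mathbb R^l$ be Fréchet differentiable relative to $\mathcal C$. For all $A,\varepsilon>0$, there is $u\in\mathcal C$ with $\|u\|=A$ and $|H(u)-H(0)|\le\varepsilon A$.*

*Proof.* On $\{u\in\mathcal C:\|u\|\le A\}$, define the partial order $u\preceq u'$ by
$$\|u'-u\|\le2(\|u'\|-\|u\|),\qquad|H(u')-H(u)|\le\varepsilon(\|u'\|-\|u\|).$$
Every chain is a Cauchy net, and its limit is an upper bound. By Zorn's lemma there is a maximal $u\succeq0$.

Suppose $\|u\|<A$. Choose $\delta\in(0,A-\|u\|)$ so small that the first-order remainder of $H$ at $u$ is at most $\varepsilon\delta/4$ for increments in $\mathcal C$ of norm $\delta$. Take a disjoint sequence $e_k\in\mathcal C$ with $\|e_k\|=1$, supported where $u>\|u\|-\delta/2$. For large $k$, $|DH(u)e_k|\le\varepsilon/4$.

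Then $u'=u+\delta e_k$ satisfies $\|u'\|-\|u\|\ge\delta/2$ and $|H(u')-H(u)|\le\varepsilon\delta/2$. This contradicts maximality. Hence $\|u\|=A$, and $u\succeq0$ gives the claim. ∎

**Window construction.** The following device is used here and in Appendix B. Suppose each $\sigma\in[-r,0]$ is assigned a relatively open interval $J_\sigma\ni\sigma$. By compactness, there are a partition $-r=\theta_0<\dots<\theta_m=0$ and points $\sigma_1,\dots,\sigma_{m-1}<0=\sigma_m$ with $[\theta_{j-1},\theta_j]\subset J_{\sigma_j}$.

For large $k$, the *windows*
$$E_j^k=\theta_j+[3^{-k},2\cdot3^{-k}],\qquad1\le j<m,$$
lie in $(\theta_j,\theta_{j+1})\cap J_{\sigma_j}\cap J_{\sigma_{j+1}}$. Their unions $E^k=\bigcup_jE_j^k$ are pairwise disjoint.

Call the open middle third of each window a *gap*. Removing the gaps from $[-r,0]$ leaves closed intervals $I_j^k\subset J_{\sigma_j}$, $j=1,\dots,m$. Fix a continuous $\zeta^k:[-r,0]\to[0,1]$ that equals $1$ outside $E^k$ and $0$ on the gaps.

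**Proof of the theorem.** By Lemma II.4, it suffices to transfer property $R(q,\lambda)$ from $N$ to $d$. Fix $t$ and $h\le h_0$, and write $F(\phi)=\chi(t,\phi)(t+h)$. By (3), $F$ is $2$-Lipschitz on $X_\Omega$.

Call a $C^1$ path $s\mapsto\Gamma_s\in X_\Omega$, $s\in[0,1]$, *admissible* if $(\Gamma_s,\partial_s\Gamma_s)$ satisfies (5) with $W=N$ for every $s$. Applying (6) to the curve $s\mapsto F(\Gamma_s)$ gives
$$d_{t+h}(F(\Gamma_0),F(\Gamma_1))\le e^{-\lambda h}c.\tag{12}$$

Let $\phi,\psi$ satisfy the premise of $R(q,\lambda)$ for $d$. Increasing $c$ by an arbitrarily small amount, we may assume the inequalities are strict.

For each $\sigma$, choose a $C^1$ curve $\gamma_\sigma$ from $\phi(\sigma)$ to $\psi(\sigma)$ whose speed $N(t+\sigma,\gamma_\sigma,\gamma'_\sigma)$ is everywhere below $qc$, and below $c$ if $\sigma=0$. Such a curve is obtained from a nearly minimizing one by reparametrizing proportionally to $\int(N+\eta)\,ds$, with $\eta>0$ small.

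Given $\varepsilon>0$, choose $J_\sigma$ so that, for $\theta\in J_\sigma$,
$$N(t+\theta,\gamma_\sigma,\gamma'_\sigma)<qc,\qquad|\phi(\theta)-\phi(\sigma)|\le\varepsilon,\qquad|\psi(\theta)-\psi(\sigma)|\le\varepsilon.$$
Apply the window construction to these intervals.

*(Case (a).)* Define
$$\Gamma^k_s(\theta)=\gamma_{\sigma_j}\big(s\,\zeta^k(\theta)\big),\qquad\theta\in I_j^k.$$
On the $j$th gap, interpolate affinely from $\phi(\sigma_j)$ to $\phi(\sigma_{j+1})$, independently of $s$. This path is admissible. Moreover, $\|\Gamma_0^k-\phi\|\le\varepsilon$, and $|\Gamma_1^k-\psi|\le\varepsilon$ outside $E^k$. Define pointwise
$$e_k=\Big(1-\frac{\varepsilon}{\max\{\varepsilon,|\Gamma_1^k-\psi|\}}\Big)(\Gamma_1^k-\psi).$$
Then $(e_k)$ is a disjoint sequence, $\psi+e_k\in X_\Omega$, and $\|\Gamma_1^k-\psi-e_k\|\le\varepsilon$.

By Lemmas II.2 and A.1, $F(\psi+e_k)\to F(\psi)$. Hence (12) yields
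$$d_{t+h}(F(\phi),F(\psi))\le e^{-\lambda h}c+4b\varepsilon.$$
Let $\varepsilon\to0$.

*(Case (b).)* Let $f_0(x)=f(0,x)$, where $x$ is read as a constant history. The solution of (1) starting from this history at time $0$ stays in $\Omega$, so $f_0(x)$ lies in the tangent cone of $\Omega$ at $x$. By Nagumo's theorem and the Lipschitz bound, $\dot x=f_0(x)$ generates a $C^1$ semiflow $S_\tau$ on the closed set $\Omega$.

Constant data $(x,v)$ with $v\ne0$ satisfy (5) at level $N(x,v)$. Since $N$ is locally Lipschitz, its Dini derivative along a solution depends only on the initial point and velocity. For constant data at time $0$, this velocity is $(f_0(x),Df_0(x)v)$. Therefore
$$N(S_\tau x,DS_\tau(x)v)\le e^{-\lambda\tau}N(x,v),\qquad\tau\ge0.\tag{13}$$
In particular, each $S_\tau$ is $(b/a)$-Lipschitz.

For a continuous function $u\ge0$, put $(S_u\phi)(\theta)=S_{u(\theta)}\phi(\theta)$. The map
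$$H(u)=\big(F(S_u\phi),F(S_u\psi)\big)$$
is Fréchet differentiable relative to the cone $u\ge0$. Fix one large $k$, and choose $A>0$ with $e^{-\lambda A}\le a/b$. Apply Lemma A.2 successively in the finitely many windows $E_j^k$. This gives $u\ge0$, supported in $E^k$, with maximum $A+1$ on each window and $|H(u)-H(0)|\le\varepsilon$.

In each window choose an open subinterval on which $u\ge A$. On the $j$th component of the complement of these subintervals, put $\Lambda_s(\theta)=\gamma_{\sigma_j}(s)$. Across the subintervals, interpolate affinely in $\theta$. Then $\|\Lambda_0-\phi\|\le\varepsilon$ and $\|\Lambda_1-\psi\|\le\varepsilon$.

The $N$-speed of $s\mapsto\Lambda_s(\theta)$ is at most $bqc/a$ on the subintervals, at most $qc$ elsewhere, and at most $c$ at $\theta=0$. By (13), $\Gamma_s=S_u\Lambda_s$ is admissible. Thus (12) gives
$$d(F(\phi),F(\psi))\le e^{-\lambda h}c+2b(1+2b/a)\varepsilon.$$
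Let $\varepsilon\to0$. ∎

### B. Proof of Theorem III.3

Clearly (iii) implies (i) and (ii). Let $V$ be a continuous LR function of either type. Put $a=k_1^{1/p}$ and $b=k_2^{1/p}$, and take $q,\lambda,h_0$ from Lemma II.4.

We construct a Lipschitz Finsler metric with property $R(\sqrt q,\lambda/4)$. Lemma II.4 and Theorem III.2(a) then give (iii). Each step below preserves independence of time.

**Step 1: A homogeneous differential function.** This step adapts the limiting construction of [1], [2]. In the incremental and differential cases, respectively, put
$$W_\eta(t,x,v)=\eta^{-1}V(t,x,x+\eta v)^{1/p},\qquad W_\eta(t,x,v)=\eta^{-1}V(t,x,\eta v)^{1/p}.$$
For $x\in O$, define
$$U(t,x,v)=\limsup_{\eta\downarrow0,\ (t',x',v')\to(t,x,v)}W_\eta(t',x',v').$$
This function is upper semicontinuous and positively homogeneous in $v$, and $a|v|\le U\le b|v|$. We show that it has property $R(q,\lambda)$ for histories $\phi\in X_O$.

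We use the following consequence of the contraction principle. If $Q$ is $\frac12$-Lipschitz on $\{|z|\le\delta\}$ and $2|y-Q(0)|\le\delta$, then $z+Q(z)=y$ has a solution with $|z|\le2|y-Q(0)|$.

Fix $h\le h_0$. By (3), this fact applies to $Q(z)=\phi(0)+\Phi_h(t,\phi+z)$. It shows that $\Omega$ contains a neighborhood of $x(t+h)$, so $x(t+h)\in O$.

Assume (5) for $U$. Take $(t_k,x_k,v_k,\eta_k)\to(t,x(t+h),v(t+h),0)$ such that
$$W_{\eta_k}(t_k+h,x_k,v_k)\to U(t+h,x(t+h),v(t+h)).$$
The same fact gives $z_k\to0$ such that $\phi_k=\phi+z_k$ satisfies $\chi(t_k,\phi_k)(t_k+h)=x_k$. According to the type of $V$, define
$$Q_k(w)=\xi(0)+\frac{\Phi_h(t_k,\phi_k+\eta_k(\xi+w))-\Phi_h(t_k,\phi_k)}{\eta_k}$$
or
$$Q_k(w)=\xi(0)+T_h(t_k,\phi_k)(\xi+w).$$
By Lemma II.2, $Q_k$ is $\frac12$-Lipschitz on the unit ball for large $k$, and $Q_k(0)\to v(t+h)$. So $w_k+Q_k(w_k)=v_k$ for some $w_k\to0$.

Let $c'>c$. By the definition of $U$ and compactness of $[-r,0]$, for large $k$ the quantity
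$$W_{\eta_k}(t_k+\theta,\phi_k(\theta),\xi(\theta)+w_k)$$
is at most $qc'$ for all $\theta$ and at most $c'$ for $\theta=0$. Property $R(q,\lambda)$ of $V^{1/p}$, at level $\eta_kc'$, gives $W_{\eta_k}(t_k+h,x_k,v_k)\le e^{-\lambda h}c'$. Letting $k\to\infty$ and $c'\downarrow c$ proves (6) for $U$.

Finally, replace $U$ by $\max\{U(t,x,v),U(t,x,-v)\}$. All the above properties persist because (2) is linear, and $U$ is now even in $v$.

**Step 2: Convexity and regularity in $x$.** For $\kappa>0$ and $x\in\Omega$, define the convexified inf-convolution
$$N_\kappa(t,x,v)=\inf\Big\{\sum_ie^{\kappa|x-y_i|}U(t,y_i,w_i):\ y_i\in O,\ \sum_iw_i=v\Big\},$$
where the sums are finite. This is a norm in $v$. Since $O$ is dense in $\Omega$, we have $a|v|\le N_\kappa\le b|v|$. Also $N_\kappa(t,x',v)\le e^{\kappa|x-x'|}N_\kappa(t,x,v)$.

We express convex combinations as expectations. All random variables below take finitely many values. For any random pair $(Y,Z)$ in $O\times\mathbb R^n$,
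$$N_\kappa(t,x,\mathbb EZ)\le\mathbb E\big[e^{\kappa|x-Y|}U(t,Y,Z)\big].\tag{14}$$
Conversely, put $\beta=\log(2b/a)$. If $N_\kappa(t,x,v)<c$, there is such a pair with
$$U(t,Y,Z)<c,\qquad\kappa|x-Y|\le\beta,\qquad\mathbb E\big[e^{-\kappa|x-Y|}Z\big]=v.\tag{15}$$

For $v=0$, take $Z=0$ and $Y$ near $x$. Otherwise, take a decomposition of cost below $c$ with all $w_i\ne0$. Any $y_i$ with $\kappa|x-y_i|>\beta$ can be moved close to $x$ without increasing the cost. Let $c''<c$ be the resulting cost. Give $(Y,Z)$ the value $(y_i,\,c''w_i/U(t,y_i,w_i))$ with probability $e^{\kappa|x-y_i|}U(t,y_i,w_i)/c''$. This proves (15).

We will need to approximate the past at a finer scale than the present. We therefore combine all scales:
$$N^*=\sup_{\kappa\ge\kappa_0}(\kappa/\kappa_0)^{-\alpha}N_\kappa.$$
With $B=4Lbq/a$, the constants $M\ge1$, $\alpha>0$, and $\kappa_0>0$ are chosen in this order so that
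$$\frac{4L\beta}M\le\frac\lambda8,\qquad M^\alpha\le\sqrt q,\qquad3\alpha B\le\frac\lambda8,\qquad\frac{4bq}a\,\omega(6\beta/\kappa_0)\le\frac\lambda{16}.\tag{16}$$
The function $N^*$ is a norm in $v$ with the same bounds $a,b$. Only $\kappa\le\kappa_1:=\kappa_0(b/a)^{1/\alpha}$ contributes to the supremum, so
$$N^*(t,x',v)\le e^{\kappa_1|x-x'|}N^*(t,x,v).$$

We claim that $N^*$ has property $R(\sqrt q,\lambda/2)$. By homogeneity, we may assume that $(\phi,\xi)$ satisfies the premise at level $1$. Then $\|\xi\|\le q/a$. Fix $\kappa\ge\kappa_0$ and $h\le\min\{h_0,1/(2B),(\log2)/\lambda\}$, and take
$$\kappa'=\kappa\,\frac{1+2Lh}{1-Bh}\le\kappa e^{3Bh},\qquad c>(\kappa'/\kappa_0)^\alpha\ge1.$$

*Decomposition of the data.* We have $N_{\kappa'}(t,\phi(0),\xi(0))<c$. Take $(Y_0,Z_0)$ from (15), and put $\Pi=e^{-\kappa'|\phi(0)-Y_0|}$. Then $\mathbb E[\Pi Z_0]=\xi(0)$.

For $\sigma<0$, (16) gives $N_{M\kappa'}(t+\sigma,\phi(\sigma),\xi(\sigma))<qc$. Apply (15) and absorb the exponential weight into $Z$. This gives $(Y_\sigma,Z_\sigma)$ with
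$$U(t+\sigma,Y_\sigma,Z_\sigma)<qc,\qquad|Y_\sigma-\phi(\sigma)|\le\frac\beta{M\kappa},\qquad\mathbb EZ_\sigma=\xi(\sigma).$$

Let $\varepsilon>0$. By upper semicontinuity, each $\sigma\le0$ has an interval $J_\sigma$ on which
$$U(t+\theta,Y_\sigma,Z_\sigma)<qc,\qquad|\phi(\theta)-\phi(\sigma)|\le\frac\beta{M\kappa},\qquad|\xi(\theta)-\xi(\sigma)|\le\varepsilon.$$
Apply the window construction, taking $(Y_0,Z_0)$ independent of the other pairs used. Define random histories by
$$(\tilde\phi,\tilde\xi)=(Y_{\sigma_j},\,\zeta^kZ_{\sigma_j})\quad\text{on }I_j^k.$$
On the gaps, let $\tilde\xi=0$ and interpolate $\tilde\phi$ affinely. Then $\tilde\phi\in X_O$, $\|\tilde\xi\|\le qc/a$, and
$$\|\tilde\phi-\phi\|\le|Y_0-\phi(0)|+\frac{2\beta}{M\kappa}\le\frac{3\beta}{\kappa_0}.$$

*Propagation.* Let $(x,v)$ and $(y,w)$ be the values at time $t+h$ of the solutions of (1)–(2) with data $(\phi,\xi)$ and $(\tilde\phi,\tilde\xi)$. Step 1 gives
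$$U(t+h,y,w)\le e^{-\lambda h}c.\tag{17}$$
By (3),
$$|x-y|\le(1+2Lh)|Y_0-\phi(0)|+\frac{4Lh\beta}{M\kappa}.$$
The choice of $\kappa'$ and the concavity of $s\mapsto s^{Bh}$ therefore give
$$\Pi e^{\kappa|x-y|}\le e^{\lambda h/8}\,\Pi^{Bh}\le e^{\lambda h/8}\big(1-Bh(1-\Pi)\big).\tag{18}$$

Next, since $\mathbb E[\Pi Z_0]=\xi(0)$,
$$\mathbb E[\Pi w]-v=\mathbb E\big[\Pi\big(T_h(t,\tilde\phi)-T_h(t,\phi)\big)\tilde\xi\big]+T_h(t,\phi)\big(\mathbb E[\Pi\tilde\xi]-\xi\big).$$
By (4) and (16), the first term has norm at most $c\lambda h/(16b)$.

Outside $E^k$, the function $\mathbb E[\Pi\tilde\xi]$ equals $\xi(0)$ on $I_m^k$ and $(\mathbb E\Pi)\xi(\sigma_j)$ on $I_j^k$ for $j<m$. By radial truncation, $\mathbb E[\Pi\tilde\xi]-\xi$ is thus the sum of a function of norm at most $(1-\mathbb E\Pi)q/a+\varepsilon$ and a remainder supported in $E^k$. The remainders form a disjoint sequence, so their images under $T_h(t,\phi)$ tend to zero. Hence, as $k\to\infty$,
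$$b\,|\mathbb E[\Pi w]-v|\le\frac{c\lambda h}{16}+\frac{Bh}2(1-\mathbb E\Pi)+2Lhb\varepsilon+o(1).\tag{19}$$

*Recombination.* Apply (14) to $(y,\Pi w)$ and use (17)–(19). Letting $k\to\infty$ and then $\varepsilon\to0$ gives
$$N_\kappa(t+h,x,v)\le ce^{-7\lambda h/8}\big(1-Bh(1-\mathbb E\Pi)\big)+\frac{Bh}2(1-\mathbb E\Pi)+\frac{c\lambda h}{16}.$$
Since $ce^{-7\lambda h/8}\ge1/2$, the terms containing $1-\mathbb E\Pi$ have a nonpositive sum. Since $e^{-\lambda h}\ge1/2$, the remaining terms add up to at most $ce^{-3\lambda h/4}$. Letting $c\downarrow(\kappa'/\kappa_0)^\alpha$ yields
$$(\kappa/\kappa_0)^{-\alpha}N_\kappa(t+h,x,v)\le e^{3\alpha Bh}e^{-3\lambda h/4}\le e^{-\lambda h/2}.$$
The range of $h$ does not depend on $\kappa$, so taking the supremum over $\kappa$ proves the claim.

**Step 3: Regularity in $t$.** For $\mu>0$, put
$$N(t,x,v)=\sup_{\tau\in\mathbb R}e^{-\mu|\tau|}N^*(t+\tau,x,v).$$
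This is a Lipschitz Finsler metric, and only $|\tau|\le\beta/\mu$ contributes to the supremum.

Suppose $(\phi,\xi)$ satisfies the premise for $N$ at time $t$, with factor $\sqrt q$ and level $1$. Then it satisfies the premise for $N^*$ at time $t+\tau$ with level $e^{\mu|\tau|}$. Let $(x^\tau,v^\tau)$ be the value at time $t+\tau+h$ of the solution started from $(\phi,\xi)$ at time $t+\tau$. Step 2 gives
$$e^{-\mu|\tau|}N^*(t+\tau+h,x^\tau,v^\tau)\le e^{-\lambda h/2}.$$
For $|\tau|\le\beta/\mu$, Lemma II.2 gives
$$|x^\tau-x^0|\le\frac{2Lh\beta}\mu,\qquad|v^\tau-v^0|\le\frac{4hq}a\,\omega(2\beta/\mu).$$
Therefore
$$N(t+h,x^0,v^0)\le e^{2L\kappa_1\beta h/\mu}\Big(e^{-\lambda h/2}+\frac{4bq}a\,\omega(2\beta/\mu)\,h\Big).$$
For large $\mu$, the right-hand side is at most $e^{-\lambda h/4}$ throughout the range of $h$ in Step 2. Thus $N$ has property $R(\sqrt q,\lambda/4)$. ∎

### C. Proof of Lemma IV.1

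The construction ignores small oscillations when counting turns, an idea suggested by the degree theory of Brezis and Nirenberg [14].

Put $\delta=1/20$. To each dyadic interval $[s,s']\subset[0,1]$ and each curve $y$, associate the *chord* $(y(s),y(s'))$ and the *triangle* $(y(s),y(\frac{s+s'}2),y(s'))$. The three sides of a triangle are chords. By uniform continuity, every curve has a neighborhood in which all chords outside a fixed finite set have length below $\delta/2$.

Let $\mathcal U$ consist of the curves $y$ such that:

- $|y(0)|>1/4$ and $|y(1)|>1/4$;
- every chord has length below $\delta$ or has both ends of modulus above $1/4$.

By the preceding observation, $\mathcal U$ is open.

*(A smooth total angle on $\mathcal U$.)* For nonzero arguments, define
$$A(z,z')=\operatorname{Arg}(z'/z)\in(-\pi,\pi],$$
$$\iota(z_1,z_2,z_3)=A(z_1,z_2)+A(z_2,z_3)-A(z_1,z_3)\in2\pi\mathbb Z.$$
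If a triangle has diameter below $3\delta$ and its vertices have modulus above $1/4$, then $\iota=0$. Indeed, the vertices lie in an open half-plane bounded by a line through the origin.

Call a triangle *large* if its diameter is at least $2\delta$. Each of its vertices is then an end of a side of length at least $\delta$. So, for $y\in\mathcal U$, all these vertices have modulus above $1/4$, and we can define the finite sum
$$\Theta(y)=A(y(0),y(1))+\sum_{\text{large triangles}}\iota.$$

Fix $y_0\in\mathcal U$, and let $\mathcal F$ index its large triangles. For $y$ near $y_0$, the sum can be taken over $\mathcal F$, because a triangle that is large for only one of $y,y_0$ has $\iota=0$ when evaluated at $y$.

Consider a chord whose length for $y_0$ is at least $2\delta$. Its term $A$ appears with a minus sign in its own triangle. It appears with a plus sign in its parent triangle, or in the leading term if its interval is $[0,1]$. These two terms cancel. Every remaining term involves two points of modulus above $1/4$ at distance below $3\delta$, where $A$ is smooth. Hence $\Theta$ is $C^\infty$ on $\mathcal U$.

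Since $\Theta\equiv\arg y(1)-\arg y(0)$ modulo $2\pi$, we get $\|D\Theta\|\le8$. For $y(s)=e^{i(\vartheta+\nu s)}$, all triangles that are not large have $\iota=0$. The sum then telescopes to the sum of $A$ over the chords of a fine dyadic partition, so $\Theta(y)=\nu$.

*(A smooth cutoff.)* Choose smooth $\eta_1,\eta_2:\mathbb R\to[0,1]$ such that $\eta_1$ is $0$ on $(-\infty,\delta/2]$ and $1$ on $[\delta,\infty)$, while $\eta_2$ is $0$ on $(-\infty,1/4]$ and $1$ on $[1/3,\infty)$. Put
$$B(z,z')=\eta_1(|z-z'|)\big(1-\eta_2(|z|)\,\eta_2(|z'|)\big).$$
This function is smooth and symmetric, with bounded gradient. Its derivative in $z$ vanishes when $|z|>1/2$. Indeed, either $|z'|\ge1/3$ and $B(\cdot,z')$ is locally zero, or $|z-z'|>\delta$ and $B(\cdot,z')$ is locally constant.

Let $\mathbf b(y)$ be the sequence listing $1-\eta_2(|y(0)|)$, $1-\eta_2(|y(1)|)$, and the values of $B$ on all chords. Locally only finitely many entries are nonzero, so $\mathbf b$ is a $C^\infty$ map into the space $c_0$ of null sequences. It vanishes on curves with values in the unit circle, and $\|\mathbf b(y)\|=1$ for $y\notin\mathcal U$. For an absolute constant $C$,
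$$\|D\mathbf b(y)\xi\|\le C\sup\{|\xi(s)|:|y(s)|\le1/2\}.$$

The space $c_0$ has an equivalent norm that is $C^\infty$ away from the origin [13]. Composing it with a scalar cutoff gives a Lipschitz $C^\infty$ function $\Psi:c_0\to[0,1]$ with $\Psi(0)=1$ and $\Psi=0$ wherever $\|\cdot\|\ge1/2$. Define
$$G(y)=\begin{cases}\Psi(\mathbf b(y))\sin(\Theta(y)/K),&y\in\mathcal U,\\0,&y\notin\mathcal U.\end{cases}$$
This functional vanishes near every point outside $\mathcal U$, so it is $C^\infty$. The values of $\Theta$ and $\mathbf b$ on the unit circle give (7), and the product rule gives (8). ∎
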